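# On Rounding $\{0,*,1\}$-valued Hypotheses with Few Stars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long observed that it is not always possible to round the $*$'s of a class of $\{0,*,1\}$-valued functions to 0 or 1 without raising its VC-dimension. His example has at most one $*$ per function. We ask how large the dimension can be forced to become when the class has VC-dimension at most $d$, and each function has at most $k$ stars, where $1\le d\le k$. Rounding arbitrarily gives dimension $O(k)$. We construct explicit classes for which every rounding has dimension $\Omega(k^{d/(d+1)}/d^3)$ and, when $d\ge\log k$, classes for which every rounding has dimension $\Omega(k/\log^3k)$. For fixed $d$, earlier results gave a bound logarithmic in $k$. Our lower bounds persist if the rounded class only has to approximate the original to a constant accuracy under every distribution. For $d=1$, we show that the lower bound of $\Omega(\sqrt k)$ is tight to within a factor of $O(\log k)$.

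## 1 Introduction

A $\{0,*,1\}$-valued hypothesis may decline to classify an instance, by mapping it to $*$. Long [10] showed that a class of such hypotheses is agnostically learnable exactly when its VC-dimension is finite. He pointed out that a better bound would follow if the stars could be rounded to 0 or 1 at no cost in dimension, and he ruled this out with a class of five functions on three points. That class has dimension 1, each of its functions has at most one star, and each of its roundings has dimension at least 2.

In this paper, we study how far this example can be strengthened. Since the model is intended for hypotheses that seldom abstain, we keep track of the number of stars. Let $R(d,k)$ be the least $r$ such that every class of VC-dimension at most $d$, with at most $k$ stars per function, has a rounding of VC-dimension at most $r$. The domain is unrestricted. Long's example says that $R(1,1)\ge2$, and his covering theorem easily implies that filling in the stars arbitrarily gives dimension $O(d+k)$.

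We show that, in the worst case, careful rounding cannot do much better. For $k\ge2$ and $1\le d\le k$,

$$R(d,k)=\Omega\!\left(\frac{k^{d/(d+1)}}{d^3}\right),\qquad\text{and}\qquad R(d,k)=\Omega\!\left(\frac{k}{\log^3k}\right)\ \text{ if } d\ge\log k .$$

In particular, there is no upper bound of the form $\phi(d)k^\alpha$ with a fixed $\alpha<1$.

We then consider dimension one, the case of Long's example. Here careful rounding does help. We prove that $R(1,k)=O(\sqrt k\log k)$, so the exponent $1/2$ in the lower bound is correct. It follows that $R(2,k)$ exceeds $R(1,k)$ by a power of $k$: unlike sample complexity, the cost of rounding is not proportional to $d$. For fixed $d\ge2$ we do not determine the exponent, which lies between $d/(d+1)$ and $1$.

Roundings are now usually called *disambiguations*. Alon, Hanneke, Holzman and Moran [2] constructed classes of dimension 1 on $n$ points whose roundings have dimension at least $(\log n)^{1-o(1)}$. This becomes $\Omega(\log n)$ with a construction of Pabbaraju [13], and Moran, Shlimovich and Yan [12] obtained $\Omega(\log n)$ directly from random graphs. Further examples, satisfying other restrictions, appear in [7, 6]. These results do not limit the number of stars. Taking $k=n$ in them gives $R(1,k)=\Omega(\log k)$, the best previous bound that we know of. Moreover, every class on $n$ points has a rounding of dimension $O(d\log^2n)$ [2]. For fixed $d$, a bound polynomial in $k$ therefore requires functions that classify all but polylogarithmically many of the $n$ points. The covering and sample size bounds of [10] have been sharpened in [2, 1, 3], and we do not revisit them.

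## 2 A lower bound on the cost of rounding

### 2.1 Definitions

Let $[n]=\{1,\dots,n\}$. Logarithms are to base 2, and constants hidden by $O$ and $\Omega$ are absolute.

Let $F$ be a class of functions from $X$ to $\{0,*,1\}$. A finite set $S\subseteq X$ is *shattered* by $F$ if each function from $S$ to $\{0,1\}$ is the restriction of a member of $F$. The largest size of a shattered set is $\mathrm{VCdim}(F)$. The *stars* of a function are the points that it maps to $*$.

Say that $g:X\to\{0,1\}$ *rounds* $f$ if $g(x)=f(x)$ whenever $f(x)\ne*$. A class $G$ of $\{0,1\}$-valued functions is a *rounding* of $F$ if each member of $F$ is rounded by a member of $G$. (This is a 0-cover in the terminology of [10].)

Our lower bound applies to a weaker notion. Say that a class $G$ of $\{0,1\}$-valued functions *approximates* $F$ if, for each $f\in F$ and each finitely supported distribution $D$ on $\{x:f(x)\neq*\}$, there is a $g\in G$ with $\mathbf{Pr}_{x\sim D}(g(x)\ne f(x))\le1/8$. Any rounding of $F$ approximates $F$.

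**Theorem 1.** *There is a constant $c>0$ for which the following holds. Choose integers $1\le L\le d\le k$. There are a finite set $X$ and a class $F$ of functions from $X$ to $\{0,*,1\}$ such that*

*(a) $\mathrm{VCdim}(F)\le d$,*

*(b) each member of $F$ is $0$ at all but at most $k$ points, and so has at most $k$ stars, and*

*(c) every $G$ that approximates $F$ satisfies*
$$\mathrm{VCdim}(G)\ge\frac{c\,k}{L^3}\left(\frac dk\right)^{1/(L+1)}.$$

### 2.2 Overview of the technical issues

Consider first $d=1$ and $k=w^2$. Arrange $k$ positions in $w$ rows of $w$, and choose a random set $P$ of positions. With each position we associate an instance, which records the position together with the part of $P$ lying in earlier rows. A function in the class is 1 on at most one instance from each row of $P$, is $*$ on the other instances from $P$, and is 0 everywhere else.

If a function is 1 at some instance, then that instance tells us where the function is nonzero in all earlier rows. This keeps the dimension at 1.

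Now consider a rounding. If it sends many stars to 0, then it reveals $\Omega(w)$ bits about where the 1's are. If it sends most stars to 1, then it reveals $\Omega(w)$ bits about the part of $P$ in a typical row, although the instances of that row do not depend on this part. In either case, it has many behaviors on a fixed set of instances.

To go beyond $\sqrt k$, we use $L$ nested sets $P_1\subseteq\dots\subseteq P_L$, and give each its own division of the positions into $w$ slices. The instances of a slice for $P_j$ are ignorant of how $P_j$ meets that slice, so a simple class cannot distinguish between two consecutive layers of the chain. Yet it must distinguish between the first layer and the last.

A dilemma of this kind, in which either value for a star leaks information on one of two sets, is central to [12]. A chain of intermediate levels is used, together with Ramsey theory, in [6]. In those constructions the functions are $*$ on nearly the whole domain. The difficulty here is to make them 0 on nearly the whole domain without creating shattered sets. This is the purpose of the recorded prefixes, which resemble the side information in the augmented index problem of communication complexity [11].

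### 2.3 The example

Fix $1\le L\le d\le k$, and let $w=\lceil(k/d)^{1/(L+1)}\rceil$. The grid $[w]^L\times[d]\times[w]$ has at least $k$ elements. Let $I$ be any set of $k$ of them, and call these *positions*.

The *cell* of a grid element $i=(i_1,\dots,i_{L+2})$ is $(i_1,\dots,i_L)$. A *column* is a set of $w$ grid elements that differ only in the last coordinate. Thus the grid elements with a given cell form $d$ columns. A *selection* is a subset of $I$ with at most one element in each column.

For a map $\lambda:I\to[L+1]$ and $j\in[L]$, let $P_j(\lambda)=\{i\in I:\lambda(i)\le j\}$. For $i\in I$, define the instance

$$x_i(\lambda)=\Big(i,\ \big(\{i'\in P_j(\lambda):i'_j<i_j\}\big)_{j\in[L]}\Big).$$

Let $X$ be the set of all the $x_i(\lambda)$. Different positions always give different instances, but different maps $\lambda$ can give the same instance. For each $\lambda$ and each selection $B$, define

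$$f_{\lambda,B}(x)=\begin{cases}1&\text{if }x=x_i(\lambda)\text{ for some }i\in B\cap P_1(\lambda),\\ *&\text{if }x=x_i(\lambda)\text{ for some }i\in P_L(\lambda)\setminus(B\cap P_1(\lambda)),\\ 0&\text{otherwise.}\end{cases}$$

Let $F$ consist of all these functions. Each is 0 at all but at most $k$ points.

**Lemma 1.** $\mathrm{VCdim}(F)\le d$.

**Proof:** Suppose that a set $S$ of $d+1$ instances is shattered. Some $f_{\lambda,B}$ is 1 on all of $S$, so $S=\{x_i(\lambda):i\in J\}$ for some $J\subseteq B\cap P_1(\lambda)$. Let $m_j=\max_{i\in J}i_j$ for $j\in[L]$, and let $m=(m_1,\dots,m_L)$.

We claim that there are a set $J_0\subseteq J$ in which all $L$ of these maxima are attained, and a position $p\in J\setminus J_0$ whose cell is not $m$. If some element of $J$ has cell $m$, let $J_0$ consist of that element. At most $d$ elements of $J$ have cell $m$, so $p$ exists. If no element of $J$ has cell $m$, form $J_0$ by taking one maximizer for each $j$. Then $|J_0|\le L\le d$, and any other element of $J$ can serve as $p$.

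Suppose that $f_{\lambda',B'}$ is 1 at $x_i(\lambda)$ for all $i\in J_0$. Then $x_i(\lambda')=x_i(\lambda)$ for these $i$. Hence, for each $j\in[L]$,

$$\{i\in P_j(\lambda'):i_j<m_j\}=\{i\in P_j(\lambda):i_j<m_j\}.\tag{1}$$

Since $p_j\le m_j$ for all $j\in[L]$, (1) gives $x_p(\lambda')=x_p(\lambda)$. There is also a $j\in[L]$ with $p_j<m_j$. Since $p\in P_1(\lambda)\subseteq P_j(\lambda)$, (1) gives $p\in P_j(\lambda')\subseteq P_L(\lambda')$. Thus $f_{\lambda',B'}(x_p(\lambda))\ne0$.

So no member of $F$ is 1 on the elements of $S$ indexed by $J_0$ and 0 on the one indexed by $p$, a contradiction. □

### 2.4 The lower bound

We need the following standard consequence of Dudley's chaining and covering bounds.

**Lemma 2 ([8]; see [5, Section 3]).** *There is a constant $c_0$ such that, for any nonempty class $G$ of $\{0,1\}$-valued functions of VC-dimension $v$, any points $z_1,\dots,z_n$, and independent uniform signs $\sigma_1,\dots,\sigma_n\in\{-1,1\}$,*
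$$\mathbf E\max_{h\in G}\sum_{i=1}^n\sigma_ih(z_i)\le c_0\sqrt{vn}.$$

**Lemma 3.** *If $G$ approximates the class $F$ of Section 2.3, then*
$$\mathrm{VCdim}(G)\ge\frac{k}{16c_0^2(L+1)^3w}.$$

**Proof:** Let $v=\mathrm{VCdim}(G)$ and $\mu=k/(L+1)$. The function $f_{\lambda,B}$ is 1 on $\{x_i(\lambda):i\in B\cap P_1(\lambda)\}$ and 0 on $\{x_i(\lambda):\lambda(i)=L+1\}$. Fix a $g_{\lambda,B}\in G$ that agrees with it on at least three quarters of each of these two sets. To obtain one, apply the definition of approximation to the average of the uniform distributions on those of the two sets that are nonempty. If both are empty, any member of $G$ will do.

Choose the values $\lambda(i)$ independently and uniformly from $[L+1]$. Independently, draw one uniform element from each column of the grid, and let $B$ consist of the drawn elements that lie in $I$. Abbreviate $g_{\lambda,B}$ by $g$, $x_i(\lambda)$ by $x_i$, and $P_j(\lambda)$ by $P_j$. Define

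$$N_0=w\,\mathbf E\,|\{i\in B\cap P_1:g(x_i)=1\}|$$

and, for $j\in[L+1]$,

$$N_j=\mathbf E\,|\{i\in I:\lambda(i)=j,\ g(x_i)=1\}|.$$

Since $\mathbf E|B\cap P_1|=\mu/w$, the choice of $g$ implies

$$N_0\ge3\mu/4\qquad\text{and}\qquad N_{L+1}\le\mu/4.\tag{2}$$

We will show that, for $0\le j\le L$,

$$N_j-N_{j+1}\le2c_0\sqrt{vw\mu}.\tag{3}$$

First suppose $j\ge1$. For $t\in[w]$, let

$$W_t=\{i\in I:i_j=t,\ \lambda(i)\in\{j,j+1\}\}.$$

For $i\in W_t$, let $\sigma_i=1$ if $\lambda(i)=j$, and $\sigma_i=-1$ otherwise. Then

$$N_j-N_{j+1}=\sum_{t=1}^w\mathbf E\sum_{i\in W_t}\sigma_ig(x_i)\le\sum_{t=1}^w\mathbf E\max_{h\in G}\sum_{i\in W_t}\sigma_ih(x_i).$$

Fix $t$, and condition on the set $W_t$ and on the values of $\lambda$ outside it. The signs $\sigma_i$, $i\in W_t$, are then independent and uniform.

The instances $x_i$, $i\in W_t$, on the other hand, are determined. Indeed, $P_{j'}$ is determined for each $j'\ne j$, since it avoids $W_t$ if $j'<j$ and contains $W_t$ if $j'>j$. The part of $P_j$ recorded in $x_i$ involves only positions whose $j$th coordinate is less than $t$, and these lie outside $W_t$.

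We may therefore apply Lemma 2. Together with the concavity of the square root, it gives

$$N_j-N_{j+1}\le c_0\sum_{t=1}^w\mathbf E\sqrt{v|W_t|}\le c_0\sqrt{vw\sum_{t=1}^w\mathbf E|W_t|}=c_0\sqrt{2vw\mu}.$$

Now suppose $j=0$. For a column $\Gamma$ and $h\in G$, let $Z_\Gamma(h)=h(x_i)$ if the element $i$ drawn from $\Gamma$ lies in $P_1$, and let $Z_\Gamma(h)=0$ otherwise. Given $\lambda$, the random functions $Z_\Gamma$ are independent. For each fixed $h$,

$$\sum_\Gamma Z_\Gamma(h)=\sum_{i\in B\cap P_1}h(x_i),\qquad\sum_\Gamma\mathbf E(Z_\Gamma(h)\mid\lambda)=\frac1w\sum_{i\in P_1}h(x_i).$$

Thus, if the $\sigma_\Gamma$ are fresh independent uniform signs,

$$\begin{aligned}\frac{N_0-N_1}{w}&\le\mathbf E\max_{h\in G}\sum_\Gamma\big(Z_\Gamma(h)-\mathbf E(Z_\Gamma(h)\mid\lambda)\big)\\&\le2\,\mathbf E\max_{h\in G}\sum_\Gamma\sigma_\Gamma Z_\Gamma(h)\\&\le2c_0\,\mathbf E\sqrt{v|B\cap P_1|}\\&\le2c_0\sqrt{v\mu/w}.\end{aligned}$$

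The second line is the usual symmetrization, carried out given $\lambda$: replace each mean by an independent copy using Jensen's inequality, exchange the two copies according to $\sigma_\Gamma$, and split the maximum in two. The third line is Lemma 2, applied given $\lambda$ and $B$. This proves (3).

Summing (3) over $j$ and using (2), we get $\mu/2\le2c_0(L+1)\sqrt{vw\mu}$. Solving for $v$ completes the proof. □

**Proof (of Theorem 1):** Part (a) is Lemma 1, and (b) holds by construction. Part (c) follows from Lemma 3, since $w\le2(k/d)^{1/(L+1)}$ and $L+1\le2L$. □

**Corollary 1.** *Suppose $k\ge2$ and $1\le d\le k$. Then $R(d,k)\ge c\,k^{d/(d+1)}/d^3$. If in addition $d\ge\log k$, then $R(d,k)\ge c\,k/(2\log^3k)$.*

**Proof:** Apply Theorem 1 with $L=d$, and with $L=\lfloor\log k\rfloor$. In the second case, $k^{1/(L+1)}\le2$. □

### 2.5 Learning, and arbitrary roundings

Theorem 1 restricts learning strategies as well as roundings. Consider a strategy with $\{0,1\}$-valued hypotheses. Suppose that it reaches error at most $1/8$ with positive probability whenever some member of $F$ classifies all the data correctly. The set of hypotheses that it can output then approximates $F$, and so obeys the bound in (c). This holds even though $O(d)$ examples suffice to reach that accuracy [4].

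To see how much room Corollary 1 leaves, we record a consequence of Long's covering theorem.

**Proposition 1.** *Suppose $d,k\ge1$, $\mathrm{VCdim}(F)\le d$, and each member of $F$ has at most $k$ stars. The class $G$ of all functions that round some member of $F$ has $\mathrm{VCdim}(G)=O(d+k)$.*

**Proof:** Suppose $G$ shatters a set $S$ of $m=10q$ points, where $q\ge k$ is an integer. By Theorem 1 of [10], there is a set $H\subseteq\{0,1\}^S$ with

$$|H|\le\lceil m\log3\rceil\,3^{\lceil2dm/q\rceil}$$

such that each $f\in F$ disagrees with some member of $H$ on at most $q$ of its non-star points in $S$. Every element of $\{0,1\}^S$ is therefore within Hamming distance $q+k\le m/5$ of $H$. A ball of radius $m/5$ has at most $2^{0.73m}$ elements, so $2^{0.27m}\le\lceil m\log3\rceil3^{20d}$. Thus $m=O(d)$. □

So for $\log k\le d\le k$, the worst-case dimension of an arbitrary rounding is within a factor $O(\log^3k)$ of that of the best rounding.

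## 3 Classes of VC-dimension one

In this section we show that, for $d=1$, the example of Section 2 is nearly the worst possible.

**Theorem 2.** *Suppose $k\ge2$, $\mathrm{VCdim}(F)\le1$, and each member of $F$ has at most $k$ stars. Then $F$ has a rounding of VC-dimension $O(\sqrt k\log k)$.*

No bound is assumed on the number of 0's or 1's of a function. The plan is to order the 1's of each function, cut the order into intervals, and replace each interval with a superset that is described by a few of its elements.

### 3.1 Ordering the ones

Say that a class $F$ as in Theorem 2 is *normalized* if its domain $X$ is finite, it contains the zero function, and each point of $X$ is mapped to 1 by some member of $F$. For this subsection, fix a normalized class.

For $f\in F$, let $A_f=f^{-1}(1)$ and $K_f=f^{-1}(*)$. Write $x\to y$ if no member of $F$ is 1 at $x$ and 0 at $y$. This relation is reflexive, but need not be transitive. By definition,

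$$x\in A_f\ \text{ and }\ x\to y\quad\Longrightarrow\quad y\in A_f\cup K_f.\tag{4}$$

Part (a) of the next lemma is Landau's argument on kings in tournaments [9]. Part (b) uses the degree-ordering idea of Pilipczuk [14].

**Lemma 4.** *For each $f\in F$, any two elements of $A_f$ are related by $\to$ in at least one direction. Moreover, the elements of $A_f$ can be listed as $a_1,\dots,a_n$ so that*

*(a) if $i\ge j$, then $a_i\to z\to a_j$ for some $z$, and*

*(b) if $i\ge j+5k$, then $a_i\to a_j$.*

**Proof:** On two distinct points of $A_f$, the patterns 00 and 11 both occur. So one of 10 and 01 does not, which proves the first statement. Choose a tournament on $A_f$ in which $x$ beats $y$ only if $x\to y$, and list $A_f$ in nondecreasing order of out-degree.

If $i=j$ or $a_i$ beats $a_j$, then (a) holds by reflexivity. Otherwise $a_j$ beats $a_i$. It cannot also beat everything that $a_i$ beats, since it would then have the larger out-degree. So some $z$ beaten by $a_i$ beats $a_j$, proving (a).

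For (b), suppose $i>j$, and some $f'\in F$ has $f'(a_i)=1$ and $f'(a_j)=0$. Split $A_f$ into $E_0$, $E_*$ and $E_1$ according to the value of $f'$, and let $u=|E_1|$. Each element of $E_0$ beats each element of $E_1$. So $a_j$ has out-degree at least $u$, and $a_i$ has out-degree at most $u+k-1$. All of $a_j,\dots,a_i$ therefore have out-degrees between these two values.

It follows that those of $a_j,\dots,a_i$ that lie in $E_0$ each beat at most $k-1$ elements of $E_0$. Those that lie in $E_1$ each beat at least $u-k$ elements of $E_1$, and so are beaten by at most $k-1$ elements of $E_1$. A tournament whose out-degrees, or whose in-degrees, are all at most $k-1$ has at most $2k-1$ vertices. Since $|E_*|\le k$, we get $i-j+1\le2(2k-1)+k<5k$. □

Fix such a list for each $f$. For $T\subseteq X$, let

$$\langle T\rangle=\{z\in X:t\to z\to t'\text{ for some }t,t'\in T\},$$

and let $\tau=2\lceil\log(5k+1)\rceil+2$.

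**Lemma 5.** *For each $f\in F$ and $E\subseteq A_f$, there is a $T\subseteq E$ with $|T|\le\tau$ and $E\subseteq\langle T\rangle\subseteq A_f\cup K_f$.*

**Proof:** Assume $E$ is nonempty. A tournament on $q$ vertices has a dominating set of size at most $\lceil\log(q+1)\rceil$: take a vertex that beats at least half of the others, delete it and those it beats, and repeat.

Apply this to the last $5k$ elements of $E$ (or to all of $E$, if it has fewer), and add the last element of $E$. By Lemma 4(b), each $z\in E$ satisfies $t\to z$ for some $t$ in the resulting set. Reversing the arrows and using the first elements of $E$ gives a second set, such that each $z\in E$ satisfies $z\to t'$ for some $t'$ in it. Let $T$ be the union of the two sets. The last inclusion follows from (4). □

For $S\subseteq X$, the *$S$-type* of a point $y$ is the pair

$$\big(\{z\in S:y\to z\},\ \{z\in S:z\to y\}\big).$$

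The set $\langle T\rangle\cap S$ is determined by the $S$-types of the elements of $T$. Let $Y(S)$ be the set of points that can be reached from $S$ by following at most three arrows.

**Lemma 6.** *If $1\le|S|\le s$, the elements of $Y(S)$ have at most $27s^2(k+1)^4$ different $S$-types.*

**Proof:** We first count the types in a single set $A_f=\{a_1,\dots,a_n\}$. Fix $z\in S$, and consider the sequence of truth values of "$a_i\to z$".

If this is ever false, let $p$ be the last index at which it is false, and choose $f'\in F$ with $f'(a_p)=1$ and $f'(z)=0$. For $i\le p-5k$ we have $a_p\to a_i$, so $f'(a_i)\ne0$. For all but at most $k$ of these $i$, we then have $f'(a_i)=1$, so that "$a_i\to z$" is false. The sequence thus differs in at most $6k$ places from one that is false up to $p$ and true afterwards. Hence it changes value at most $12k+1$ times.

The same bound holds for "$z\to a_i$". If this is ever false, let $p$ be the first index at which it is false, and choose $f'$ with $f'(z)=1$ and $f'(a_p)=0$. For $i\ge p+5k$ we have $a_i\to a_p$, so $f'(a_i)\ne1$. For all but at most $k$ of these $i$, we have $f'(a_i)=0$, so that "$z\to a_i$" is false.

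Summing over $z\in S$, the elements of $A_f$ have at most $1+2s(12k+1)\le27ks$ types.

Since $F$ is normalized, each point lies in some set $A_f$, so $S$ is covered by $s$ such sets. If a set is covered by $q$ such sets, then, by (4), the points reachable from it by one arrow are covered by $q(k+1)$ of them: the original $q$, and one for each star of the corresponding functions. Hence $Y(S)$ is covered by $s(k+1)^3$ such sets, and the lemma follows. □

### 3.2 Rounding

**Lemma 7.** *Choose a normalized class $F$ and a positive integer $b$. There is a rounding $G$ of $F$ such that, for each $s\ge b$ and each set $S$ of at most $s$ points, the number of restrictions of members of $G$ to $S$ is at most*
$$\big(28s^2(k+1)^4\big)^{\tau(k/b+1)}\,(es/b)^b.$$

**Proof:** We identify $\{0,1\}$-valued functions with subsets of $X$. Choose $f\in F$, with list $a_1,\dots,a_n$. Define the *rank* $\rho(z)$ of a point $z$ to be the largest $i$ for which $z\to a_i$, or 0 if there is no such $i$.

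Cut $[n]$ into consecutive intervals as follows. Scan from left to right, and end the current interval as soon as at least $b$ stars of $f$ have their ranks in it, or when $n$ is reached. This gives at most $r=\lfloor k/b\rfloor+1$ intervals. For each interval $J$,

$$|\{z\in K_f:\min J\le\rho(z)<\max J\}|<b.\tag{5}$$

Let $T_J$ be the set that Lemma 5 provides for $\{a_i:i\in J\}$, and let

$$g_f=\bigcup_J\langle T_J\rangle.$$

Then $A_f\subseteq g_f\subseteq A_f\cup K_f$, so $G=\{g_f:f\in F\}$ is a rounding of $F$.

Now fix $S$, which we may assume is nonempty, and fix $f$. We describe $g_f\cap S$. Let $\rho^*=\max_{z\in S}\rho(z)$. We use two observations.

(i) If $1\le i\le\rho^*$, then $a_i\in Y(S)$. This holds because some point of $S$ has an arrow to $a_{\rho^*}$, from which $a_i$ can be reached in two steps by Lemma 4(a).

(ii) If $T\subseteq\{a_i:i\in J\}$, then every element of $\langle T\rangle$ has rank at least $\min J$.

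By (ii), the intervals with $\min J>\rho^*$ contribute nothing to $g_f\cap S$. Say that $J$ is *complete* if $\max J\le\rho^*$. At most one interval $J^*$ is of neither kind, and it satisfies $\min J^*\le\rho^*<\max J^*$. If $J^*$ exists, let $T^*$ be the set that Lemma 5 provides for $\{a_i:\min J^*\le i\le\rho^*\}$. Otherwise, let $T^*=\emptyset$. Define

$$g'=\langle T^*\rangle\cup\bigcup_{J\text{ complete}}\langle T_J\rangle.$$

By (i), $g'\cap S$ is determined by at most $r$ lists, each consisting of at most $\tau$ types of elements of $Y(S)$. The set $Y(S)$ does not depend on $f$. By Lemma 6, allowing one extra symbol for padding, $g'\cap S$ takes at most $(28s^2(k+1)^4)^{\tau r}$ values as $f$ varies.

It remains to compare $g'$ with $g_f$ on $S$. If $J^*$ does not exist, they agree there. Otherwise, suppose that $z\in S$ lies in exactly one of them. Both are contained in $A_f\cup K_f$. If $z=a_i$, then $i\le\rho(z)\le\rho^*$, and $z$ would lie in both. So $z$ is a star of $f$.

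Moreover, $z$ lies in $\langle T_{J^*}\rangle$ or in $\langle T^*\rangle$. By (ii),

$$\min J^*\le\rho(z)\le\rho^*<\max J^*.$$

By (5), there are fewer than $b$ such points $z$. Since $S$ has at most $(es/b)^b$ subsets of size at most $b$, the lemma follows. □

To normalize a general class, we will set aside at most $k$ points. These are handled with the following known result.

**Lemma 8 ([2, Theorem 12]).** *A class of VC-dimension at most $d$, where $d\ge1$, on a domain of $n\ge2$ points has a rounding with at most $n^{O(d\log n)}$ members.*

**Proof (of Theorem 2):** Assume $F$ is nonempty, and first suppose that $X$ is finite. Choose $f_0\in F$, and let $X_0$ be its set of stars. Exchanging the labels 0 and 1 at a point does not affect the problem, so we may assume that $f_0$ is 0 outside $X_0$. Let $X_1$ consist of the points outside $X_0$ that some member of $F$ maps to 1. The restriction of $F$ to $X_1$ is normalized.

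Round each member of $F$ in three parts. On $X_0$, use one of $2^{O(\log^2k)}$ functions, as Lemma 8 allows. On $X_1$, use Lemma 7 with $b=\lceil\sqrt k\log k\rceil$. On the remaining points, use 0.

Choose an integer $\kappa\ge2$. On any set of $\kappa b$ points, the logarithm of the number of restrictions of the resulting class is at most

$$O(\log^2k)+\tau\left(\frac kb+1\right)\log\big(28\kappa^2b^2(k+1)^4\big)+b\log(e\kappa).$$

We have $\log^2k=O(b)$, $b=O(k)$ and $\tau(k/b+1)=O(\sqrt k)$, so this quantity is $O(b\log\kappa)$. If $\kappa$ is a large enough absolute constant, it is less than $\kappa b$, and no set of $\kappa b$ points is shattered.

Now let $X$ be arbitrary. The families $(g_f)_{f\in F}$ in which each $g_f$ rounds $f$ form a closed subset of the compact space $\{0,1\}^{F\times X}$. For each finite $X'\subseteq X$, the families that shatter no $\kappa b$ points of $X'$ form a closed subset of this, which is nonempty by the finite case. These subsets shrink as $X'$ grows, so they have the finite intersection property. Any family in their intersection is a rounding of $F$ of VC-dimension less than $\kappa b$. □
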